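# The Price of Spatially Coupling Orthogonal Blocks: Low-Noise Limits of the State Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wen and Wong derived a state evolution for compressed sensing with spatially coupled matrices made of independent row-orthogonal blocks. We ask how close this recursion can come to the Bayes error predicted for one uncoupled row-orthogonal matrix, when all block sizes and coupling strengths are optimized. The signal is complex Bernoulli–Gaussian with density $\rho$, and the noise variance $\sigma^2$ is small. The measurement rate $\alpha$ is at least the Bayes threshold $\alpha_{\sf c}$ and stays a fixed distance below the message-passing threshold. We prove that every design has relative excess error at least $\sigma^{2(\alpha-\alpha_{\sf c})/(\alpha-\rho)}$, up to powers of $L=\log\sigma^{-2}$. Exact threshold saturation therefore fails for this ensemble. Weak one-sided exponential coupling matches the bound, again up to powers of $L$, once $\alpha-\alpha_{\sf c}$ exceeds a constant times $L^{-3}$.

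## I. Introduction

Compressed sensing estimates a sparse vector of length $N$ from $\alpha N$ noisy linear measurements [1]. For independent entries of density $\rho$, stable recovery is possible when $\alpha>\rho$ [2]. With a Gaussian matrix at low noise, the Bayes estimator has a small mean-square error (MSE) above one threshold rate, while message passing [3] needs a higher rate. Spatial coupling closes this gap [4], [5], an effect called threshold saturation.

Row-orthogonal matrices include fast transforms [6], and replica calculations favor them over Gaussian matrices in noise [7]. Wen and Wong [8] combined the two ideas and derived a state evolution for coupled matrices with independent orthogonal blocks. They found numerically that it reaches a small MSE at rates close to the Bayes threshold $\alpha_{\sf c}$ of the row-orthogonal ensemble. They also noted that such matrices need their own design rules.

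The closest later work is by Takeuchi [9]. For a related ensemble he proved a state evolution and showed that it attains the information-theoretic rate in the noiseless limit. His simulations [10] show a slight loss of MSE under coupling at large rates. We know of no converse that covers all coupling matrices in noise, and of no design proved to retain the orthogonal advantage near $\alpha_{\sf c}$. The usual proofs of saturation spread each column over many row blocks. Since these blocks are independent, spreading removes the advantage (Section IV).

This paper optimizes the recursion of [8] over all designs. Let $X^*$ be the least relative excess of its MSE over the predicted Bayes MSE of an uncoupled row-orthogonal matrix of the same rate and power. Let $\alpha_{\sf d}$ be the noiseless message-passing threshold. For complex Bernoulli–Gaussian signals, small $\sigma$, and any fixed $\bar\alpha<\alpha_{\sf d}$, we prove
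$$X^*=\sigma^{2(\alpha-\alpha_{\sf c})/(\alpha-\rho)}\,L^{O(1)},\qquad L=\log\sigma^{-2},$$
for $\alpha_{\sf c}+CL^{-3}\le\alpha\le\bar\alpha$. The lower bound holds down to $\alpha_{\sf c}$. At the left end of the range, the construction loses only a factor $1+O(1/L)$ in MSE and operates below the Bayes threshold of Gaussian matrices.

These are theorems about the recursion, which [8] obtained by the replica method. We do not prove that it tracks an algorithm.

Several ideas come from coding theory. The converse is an area argument in the spirit of [11]. Small one-sided weights occur in the seeded matrices of [4], and exponential power profiles in [12]. The conserved quantity in Proposition 3 adapts the potential method of [5], [13], [14].

## II. Problem Formulation

Let ${\bf y}={\bf A}{\bf x}+\sigma{\bf z}$, where ${\bf z}$ is standard complex Gaussian. The entries of ${\bf x}\in\mathbb C^N$ are independent. Each is $\mathcal{CN}(0,1)$ with probability $\rho\in(0,1)$ and zero otherwise.

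Column block $p$ of ${\bf A}$ has $\gamma_pN$ columns, and row block $q$ has $\mu_qN$ rows. The block ${\bf A}_{qp}$ is $\sqrt{w_{qp}}$ times an independent random matrix with orthonormal rows. In the notation of [8], $w_{qp}=\gamma_pJ_{q,p}$. A pair with $w_{qp}>0$ is a *link*, and it requires $\mu_q\le\gamma_p$. Row blocks without links are discarded.

A *design of rate $\alpha$* is any such finite array with
$$\sum_p\gamma_p=1,\qquad \sum_q\mu_q\le\alpha,\qquad \sum_{q,p}\mu_qw_{qp}\le\alpha. \tag{1}$$
The last condition allows the same total power as $\alpha N$ orthonormal rows. Put $c_{qp}=\mu_qw_{qp}/\gamma_p\le w_{qp}$.

Let $m(h)$ be the minimum MSE for one entry of ${\bf x}$ in complex Gaussian noise of variance $1/h$. Given messages $\varsigma_{qp}\ge0$ on the links, set
$$h_p=\sum_q\varsigma_{qp},\qquad \varepsilon_p=m(h_p),\qquad v_{qp}=\frac1{1/\varepsilon_p-\varsigma_{qp}},$$
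$$\psi_q=\sigma^2+\sum_pw_{qp}v_{qp},\qquad j_{qp}=\frac{c_{qp}}{\psi_q},\qquad \Delta_{qp}=j_{qp}v_{qp}.$$
The state evolution [8, Prop. 2] starts from $\varsigma=0$ and iterates
$$\mathcal T(\varsigma)_{qp}=\frac{j_{qp}}{1-\Delta_{qp}}=\frac{c_{qp}}{\psi_q-c_{qp}v_{qp}}. \tag{2}$$
We show below that it converges. The MSE $E$ of the design is the limit of $\sum_p\gamma_p\varepsilon_p$.

The uncoupled design has $\gamma=w=1$ and $\mu=\alpha$. Let $E_o$ be the smallest error among its fixed points. For $\alpha>\alpha_{\sf c}$ this is the replica prediction of the Bayes MSE. We study
$$X^*(\alpha,\sigma)=\inf_{\text{designs of rate }\alpha}\ \frac{E}{E_o}-1 .$$

## III. Analytical Result

### A. The scalar channel and the uncoupled system

Write $\varphi(h)=hm(h)$, $\lambda(h)=1/m(h)-h$ and $I(h)=\int_0^hm$. If $\Sigma$ is the real $2\times2$ posterior covariance, the standard derivative formula (cf. [15]) gives $m'=-2\,{\sf E}\operatorname{tr}\Sigma^2\le-m^2$. Hence $\lambda$ is nondecreasing, $\lambda\ge1/\rho$, and $\varphi<1$.

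A change of variable in the formula for $m$ in [8] gives
$$\varphi(h)=\rho+\rho\,\frac{Y(h)-1}{1+h},\qquad Y(h)=\int_0^\infty\frac{x\,e^{-x/h}\,dx}{1+\frac{\rho e^x}{(1-\rho)(1+h)}} .$$
The function $Y$ increases from $0$ to $\infty$, and both $Y$ and $hY'$ are $O(\log^2(2+h))$. Therefore
$$m(h)\ge\frac{\rho}{1+h},\qquad |\varphi-\rho|+h|\varphi'|\le \frac{C\log^2(2+h)}{1+h}. \tag{3}$$
Define $h_\rho$ by $Y(h_\rho)=1$. Then $\{\varphi\ge\rho\}=[h_\rho,\infty)$, and
$$\omega_0(h):=h-\frac{\rho}{m(h)}=\frac{h(Y-1)}{h+Y}\quad\text{is increasing on }[h_\rho,\infty), \tag{4}$$
because the last fraction increases in both $h$ and $Y$ when $Y\ge1$.

The noiseless message-passing threshold is $\alpha_{\sf d}=\max\varphi\in(\rho,1)$. Fix $\bar\alpha\in(\rho,\alpha_{\sf d})$. **Throughout, we assume**
$$\delta:=\alpha-\rho\ge L^{-2},\qquad\alpha\le\bar\alpha,\qquad\sigma\le\sigma_0.$$
The positive constants $\sigma_0,c,C$, and those in $O(\cdot)$, depend only on $\rho$ and $\bar\alpha$. The values of $c$ and $C$ may change between occurrences. Define
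$$B(\alpha)=\int_0^\infty(\varphi(h)-\alpha)^+\,\frac{dh}{h},\qquad K=\sigma^2e^{B(\alpha)/\delta}.$$
By (3), the integrand vanishes outside $[h_\rho,C\delta^{-2}]$, and $c\le B\le C$.

Since $1/v_{qp}=\lambda(h_p)+\sum_{q'\ne q}\varsigma_{q'p}$, each $v_{qp}$ is at most $\rho$ and is nonincreasing in $\varsigma$. Since $c_{qp}\le w_{qp}$, the map $\mathcal T$ is monotone and $\mathcal T_{qp}\le c_{qp}/\sigma^2$. The iterates thus increase to the least fixed point. In every state,
$$\sum_p\gamma_p\Delta_{qp}=\mu_q(1-\sigma^2/\psi_q). \tag{5}$$
At a fixed point we also have
$$\Delta_{qp}=\varsigma_{qp}\varepsilon_p,\qquad \sum_q\Delta_{qp}=\varphi(h_p),\qquad j_{qp}=\frac{\Delta_{qp}(1-\Delta_{qp})}{\varepsilon_p}. \tag{6}$$

For the uncoupled design, these equations reduce to
$$k(h):=\frac{\alpha-\varphi(h)}{h(1-\varphi(h))}=\sigma^2 .$$
For $h\ge L^5$, (3) gives
$$\varphi\le\rho+L^{-4},\qquad \frac{d\log k}{d\log h},\ \frac{d\log m}{d\log h}\in[-2,-\tfrac12]. \tag{7}$$
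So there is exactly one solution $h_o\ge L^5$, and it has order $\delta/\sigma^2$. With $f_o=\varphi(h_o)=\rho+O(\sigma^2L^4)$,
$$E_o=\sigma^2\,\frac{f_o(1-f_o)}{\alpha-f_o}.$$

At its stationary points, the uncoupled free entropy of [8] equals a constant minus
$$U(h)=I(h)-\alpha\log h-(1-\alpha)\log(1-\sigma^2h).$$
The derivative $U'$ has the sign of $\sigma^2-k$. We compare the high-error and low-error minima through
$$g(\alpha)=\min_{h\le L^5}U(h)-U(h_o).$$
The function $U$ decreases up to $h_\rho$, and $hU'\ge-\delta$ afterwards. The first term of $g$ is therefore $U(h_\rho)+O(\delta\log L)$. Integrating $U'$ from $h_\rho$ to $h_o$ and using (3), we get
$$g(\alpha)=\delta L-B(\alpha)+O(\delta\log L). \tag{8}$$
Evaluating $\partial_\alpha U=-\log h+\log(1-\sigma^2h)$ at the two minimizers shows that $g$ increases with slope $L+O(\log L)$. It therefore has a unique zero. This is the equal-maxima threshold $\alpha_{\sf c}$ of [8], and $\alpha_{\sf c}-\rho$ has order $1/L$.

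### B. A lower bound for every design

**Proposition 1.** $X^*\ge\min\{cK,\,L^{-24}\}$.

*Proof.* Put $\tau=L^{-4}$, and take a design with $X:=E/E_o-1\le\tau^6$. We first show that it is almost block diagonal. We then bound what its remaining links can contribute along the iteration.

*Step 1: structure of the limit.* At the limiting fixed point put
$$f_p=\varphi(h_p),\quad x_p=\frac{\varepsilon_p}{E_o},\quad u_p=\frac{1-f_p}{(1-f_o)x_p},\quad r_q=\frac{\sigma^2}{\psi_q-\sigma^2}.$$
Also put $r_o=(\alpha-f_o)/f_o$ and $n_o=r_o/(1+r_o)$, both of order $\delta$. Equations (5) and (6) give
$$\mu_q=(1+r_q)\sum_p\gamma_p\Delta_{qp},\qquad
\frac{c_{qp}}\alpha=n_o\Big(1+\frac1{r_q}\Big)\frac{\Delta_{qp}(1-\Delta_{qp})}{f_o(1-f_o)x_p}. \tag{9}$$
Define
$$\mathcal L_p=x_p+\sum_q\frac{c_{qp}}{\alpha}+\sum_q\frac{\Delta_{qp}(1+r_q)}{\alpha r_o}.$$
By (1), $\sum_p\gamma_p\mathcal L_p\le X+2+1/r_o$. Write $1-\Delta_{qp}=(1-f_p)+(f_p-\Delta_{qp})$ and complete a square. This splits $\mathcal L_p$ into three nonnegative terms:
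$$\mathcal L_p^{(0)}=x_p+n_o\frac{f_p}{f_o}\Big(\sqrt{u_p}+\frac1{r_o}\Big)^2,$$
$$\mathcal L_p^{(1)}=\frac{n_o}{f_or_o}\sum_q\Delta_{qp}\Big(\sqrt{u_pr_o/r_q}-\sqrt{r_q/r_o}\Big)^2,$$
$$\mathcal L_p^{(2)}=n_o\sum_q\Big(1+\frac1{r_q}\Big)\frac{\Delta_{qp}(f_p-\Delta_{qp})}{f_o(1-f_o)x_p}.$$

If $f_p$ is replaced by $f_o$, then $\mathcal L^{(0)}_p-2-1/r_o$ becomes
$$n_o(x_p+x_p^{-1}-2)+(1-n_o)(x_p+2x_p^{-1/2}-3)\ge(\sqrt{x_p}-1)^2.$$
For $x_p\in[L^{-5},L^5]$, (3) and $|m'|\ge m^2$ give $|f_p-f_o|\le CL^2E_o|x_p-1|$. The replacement then causes an error of at most
$$\sigma^2L^C|\sqrt{x_p}-1|\le\tfrac12(\sqrt{x_p}-1)^2+\sigma^3.$$
For $x_p$ outside this interval, $\mathcal L_p^{(0)}\ge cL^3\ge3+1/r_o$. Consequently
$$\sum_p\gamma_p\mathcal D_p\le X+\sigma^3,\qquad \mathcal D_p:=\tfrac12\min\{1,(\sqrt{x_p}-1)^2\}+\mathcal L_p^{(1)}+\mathcal L_p^{(2)}. \tag{10}$$

The column blocks with $\mathcal D_p>\tau^4$ have total size at most $2\tau^2$. For any other $p$, let $q(p)$ maximize $\Delta_{qp}$, and put $\theta_p=f_p-\Delta_{q(p)p}$. Then $x_p$ and $u_p$ are $1+O(\tau^2)$. From $\mathcal L_p^{(2)}\ge cn_o\theta_p$ we get $\theta_p\le\tau^2$. The term $q=q(p)$ of $\mathcal L^{(1)}_p$, the same term of $\mathcal L_p^{(2)}$, and (9) now give, in turn,
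$$r_{q(p)}=r_o(1+O(\tau^2)),\qquad\theta_p\le C\mathcal D_p,\qquad c_{q(p)p}=\alpha(1+O(\tau^2)). \tag{11}$$

Let $G_q$ be the set of these $p$ with $q(p)=q$, and let $\Gamma_q=\sum_{p\in G_q}\gamma_p$. By (9) and (11), the numbers $\mu_q-(\alpha-C\tau^2)\Gamma_q$ are nonnegative. Their sum is $O(\tau^2)$. Call $q$ *regular* if $\mu_q\le(\alpha+\tau)\Gamma_q$. It follows that
$$\sum_{q\text{ irregular}}\mu_q\le C\tau,\qquad\sum_{q\text{ regular}}\Gamma_q\ge1-C\tau. \tag{12}$$

If $q$ is regular and $p\in G_q$, call $(q,p)$ the *main link* of $p$. The other links of such a $p$ are *side links*. Let $\eta_q$ be the sum of $w_{qp}$ over the side links in row block $q$. On a side link in a regular row block, (9) and (11) give $c_{qp}\le C\Delta_{qp}$. With (10) and (11), this yields
$$\sum_{q\text{ regular}}\mu_q\eta_q\le C(X+\sigma^3). \tag{13}$$

*Step 2: what the side links supply.* Join consecutive iterates by line segments. This gives an increasing path from $0$ to the limit. Monotonicity gives $\varsigma\le\mathcal T(\varsigma)$ on the path, so every link satisfies
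$$\frac{\varsigma}{1+\varsigma v}\le j. \tag{14}$$
We estimate
$$\mathcal W=\sum_{\text{side links}}\gamma_p\int\varepsilon_p\,d\varsigma_{qp}$$
in two ways. Put $\ell_q=\log(\alpha/\psi_q)$. It increases along the path, and $d\log j_{qp}=d\ell_q$.

Let $\Delta^0$ and $\Delta^\infty$ be the initial and final values of $\Delta$ on a link. Using $\varepsilon=v/(1+\varsigma v)$, then (14), then integration by parts, we find
$$\int\varepsilon\,d\varsigma=-\log(1-\Delta^\infty)-\int\frac{\varsigma\,dv}{1+\varsigma v}
\le-\log(1-\Delta^\infty)-\Delta^\infty+\Delta^0+\int\Delta\,d\ell_q .$$
The side links of $p$ have $\sum_q\Delta_{qp}^\infty=\theta_p\le\tau^2$. Let $S_q$ be the sum of $\gamma_p\Delta_{qp}$ over the side links in row block $q$, and let $S_q^0$ be its initial value. Then
$$\mathcal W\le\tau+\sum_q\Big(S_q^0+\int S_q\,d\ell_q\Big). \tag{15}$$
Since $S_q\le\mu_q$, row block $q$ contributes at most $\mu_q[1+\log(1+\sigma^{-2}\sum_pw_{qp})]$. By Jensen's inequality, (1) and (12), the irregular row blocks contribute $O(\tau L)$ in total.

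*Step 3: what the column blocks require.* Fix a regular $q$ and $p\in G_q$. Let $z,j,\Delta$ be the values of $\varsigma_{qp},j_{qp},\Delta_{qp}$ along the path, and let $s=h_p-z$. Define $Z=Z(j,s)$ by
$$\frac1Z+\frac1{\lambda(Z+s)+s}=\frac1j,\qquad\text{equivalently}\qquad Z\big(1-Zm(Z+s)\big)=j.$$
The left side of the first equation decreases in $Z$ from $\infty$ to $0$, with negative derivative. So $Z$ is a smooth function, increasing in $j$ and decreasing in $s$.

Put $\hat\Delta(j,s)=1-j/Z=j/(\lambda(Z+s)+s)$. Inequality (14) says that $z\le Z$. Hence
$$\varepsilon_p\ge m(Z+s),\qquad\hat\Delta(j,s)\le\min\{\Delta,\hat\Delta(j,0)\}.$$
The function $F(j,s)=I(Z+s)-\log(Z/j)-j/Z$ satisfies $\partial_sF=m(Z+s)$ and $j\,\partial_jF=\hat\Delta$. The difference $F(j,s)-F(j,0)$ is initially zero and always nonnegative. Integrating its differential along the path gives
$$\int\varepsilon_p\,ds\ \ge\int\big(\hat\Delta(j,0)-\hat\Delta(j,s)\big)\,d\ell_q\ \ge\int\big(\hat\Delta(j,0)-\Delta\big)^+d\ell_q. \tag{16}$$

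Let $\Phi(\ell)=\hat\Delta(e^\ell,0)$. Thus $\Phi=\varphi(Z)$, where $e^\ell=Z(1-\varphi(Z))$. Both $e^{-\ell}\Phi=1/\lambda(Z)$ and $e^{-\ell}(1-\Phi)=1/Z$ are nonincreasing. So $\Phi$ is 1-Lipschitz and $\Phi\le\rho e^\ell$. Moreover
$$\int_{\mathbb R}(\Phi-\alpha)^+d\ell=\int(\varphi-\alpha)^+\Big(\frac{dZ}Z-\frac{d\varphi}{1-\varphi}\Big)=B, \tag{17}$$
because $\varphi<\alpha$ at both ends.

We have $\Phi\ge\rho$ for $\ell\ge\ell_\rho:=\log(h_\rho(1-\rho))$. By (11), $\log j=\ell_q+O(\tau^2)$. Put $D_q=\sum_{p\in G_q}\gamma_p\Delta_{qp}$. Summing (16) and using $\ell_q\le L$, we obtain
$$\mathcal W\ge\sum_{q\text{ regular}}\int_{\ell_q\ge\ell_\rho}\big(\Gamma_q\Phi(\ell_q)-D_q\big)^+d\ell_q-C\tau L. \tag{18}$$

*Step 4: the balance.* Let $q$ be regular. By (5) and $v\le1$,
$$S_q\le\min\{\mu_q-D_q,\ \mu_q\eta_qe^{\ell_q}/\alpha\}.$$
Initially the main links alone give $\psi_q\ge\rho(1-C\tau)$. So $S_q^0$, and the integral of $S_q$ over $\ell_q<\ell_\rho$, are both $O(\mu_q\eta_q)$. For $\ell_q\ge\ell_\rho$, treating the cases $\Gamma_q\Phi\ge\mu_q$ and $\Gamma_q\Phi<\mu_q$ separately gives
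$$S_q-(\Gamma_q\Phi-D_q)^+\le\Gamma_q\big[\min\{\delta,2\eta_qe^{\ell_q}\}-(\Phi-\alpha)^++2\tau\big].$$

The path starts at $\ell_q\le\log(\alpha/\rho)+C\tau$. By (11), it ends with $e^{\ell_q}\in[\delta/(2\sigma^2),\,2\delta/\sigma^2]$. Since $\Phi>\alpha$ requires $\alpha/\rho<e^\ell\le C\delta^{-2}$, the path covers all but $O(\tau)$ of the integral (17).

Let $\chi(y)=y$ for $y\le1$ and $\chi(y)=1+\log y$ for $y\ge1$. The integral of the minimum in the last display is at most $\delta\chi(4\eta_q/\sigma^2)$. Comparing (15) with (18), and using (12) and (13), we get
$$B\le\delta\sum_{q\text{ regular}}\Gamma_q\,\chi(4\eta_q/\sigma^2)+C\tau L .$$
The function $\chi$ is concave and increasing, and $\tau L\le\delta/L$. So (13) implies
$$\chi\big(C(X+\sigma^3)/\sigma^2\big)\ge B/\delta-C/L.$$
As $B/\delta\ge c$, it follows that $X+\sigma^3\ge cK$. Since $K\ge\sigma^2$, the proposition follows. ∎

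### C. Weak exponential coupling

Both upper bounds use the following chain. All column blocks have equal size, and each row block is $\alpha$ times as large.

- For $1\le q\le n$, row block $q$ has weight $1-\eta$ on column block $q$.
- It has weight $w_i=(\eta/W)e^{-i/W}$ on column block $q+i$, for $1\le i\le W^2$, whenever $1\le q+i\le n$.
- The seed consists of $T\ge1$ independent copies of the row blocks $q=1-W^2,\dots,0$, which have only the weights $w_i$.
- A further $TW^2$ column blocks are left unmeasured.

Since $\sum_iw_i\le\eta$, condition (1) holds. We choose $T$ first, then $W$ large, then $n$ large. The unmeasured blocks contribute arbitrarily little to the MSE. Below, $o(1)$ refers to $W\to\infty$ and is uniform in $n$.

At the limiting fixed point, write
$$z_p=\varsigma_{pp},\quad s_p=h_p-z_p,\quad\Delta_p=z_p\varepsilon_p,\quad\beta_q=\frac{\alpha}{\psi_q},\quad V_q=\sigma^2+\sum_iw_iv_{q,q+i}.$$
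For each measured block, (2) gives
$$\alpha-\Delta=\beta V,\qquad z(1-\Delta)=(1-\eta)\beta,\qquad\Delta=z\,m(z+s). \tag{19}$$
Seed rows have $\beta V=\alpha$. On the weak links $\varsigma\le w_i/\sigma^2=o(1)$, so
$$v_{q,q+i}=(1+o(1))\,\varepsilon_{q+i},\qquad w_i\beta_q\le\varsigma_{q,q+i}\le(1+o(1))\,w_i\beta_q. \tag{20}$$

**Proposition 2.** There is a constant $C$ such that $K\le L^{-C}$ implies $X^*\le\delta^{-C}K$.

*Proof.* *Step 1: the choice of $\eta$.* Put
$$\alpha_1=\alpha-\delta/L,\qquad\omega(h)=h-\alpha_1/m(h),\qquad s_0=\max\omega>0.$$
For $0<s\le s_0$, let $h(s)$ be the first point at which $\omega=s$. It lies in $\{\varphi>\alpha_1\}\subset[h_\rho,C\delta^{-2}]$. Define
$$R=\int_0^{s_0}m(h(s))\,ds,\qquad Q=\frac R{s_0}=\int_0^\infty e^{-y}\,m\big(h(s_0e^{-y})\big)\,dy.$$
Then $c\delta^2\le Q\le1$.

At the points $h(s)$ we have $0\le\omega'\le\omega_0'$. Also $m\omega_0'=(\varphi-\rho)/h+\rho\varphi'/\varphi$, and the last term integrates to zero over each component of $\{\varphi>\alpha_1\}$. By (4),
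$$R\le\int_{\varphi>\alpha_1}m\,\omega_0'\,dh=\int_{\varphi>\alpha_1}(\varphi-\rho)\frac{dh}h\le B+C\delta\log\frac1\delta .$$
Take $T=1$ and $\eta=\sigma^2e^{R/\delta+10}/Q$. Then $\eta\le\delta^{-C}K$. A large enough constant in the hypothesis ensures $\eta\le L^{-9}$. In particular $R/\delta+10\le L$.

*Step 2: the response of one block.* Call a block *decoded* if $h\ge L^5$. For such a block, (7) and (19) give
$$\beta V\ge\delta(1-1/L),\qquad\varepsilon\le1/h\le2V/\delta. \tag{21}$$
The first inequality also holds for seed rows.

For an undecoded block, $\beta V\le2L^5(\sigma^2+\eta)\le\delta/L$. Hence $\Delta\ge\alpha_1$, which means $s\le\omega(h)$. Two rules follow for every measured block $p$:

- If $s_p\ge s$ for some $s\in(0,s_0]$, then $\varepsilon_p\le m(h(s))$.
- If $s_p>s_0$, then $p$ is decoded.

*Step 3: all measured blocks are decoded.* We prove by induction on $t\le n$ that, for $1\le p\le n$,
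$$p\le t\ \Rightarrow\ p\text{ is decoded},\qquad t<p\le t+LW\ \Rightarrow\ s_p\ge s_0e^{-(p-t)/W}. \tag{22}$$
This is vacuous for $t=-\lceil LW\rceil$. Assume it for some $t<n$. We claim that every row block $q$ with $\xi=(t-q)/W\in[0,L]$ satisfies
$$V_q\le(1+2/L)(\sigma^2+\eta Qe^{-\xi}). \tag{23}$$

Argue downwards from $q=t$. By (20), (22) and the first rule, the columns $p>t$ contribute at most $\eta e^{-\xi}(Q+e^{-L}+o(1))$ to $V_q$. By (21), and (23) for the later row blocks, the columns $q<p\le t$ contribute at most
$$\frac{4\eta}{\delta}\big(\sigma^2+\xi\eta Qe^{-\xi}\big)\le\frac1L\big(\sigma^2+\eta Qe^{-\xi}\big).$$
These bounds give (23).

Now let $t<p\le t+1+LW$ and $y=(p-t)/W$. For large $W$, all the row blocks in (23) are linked to $p$. Equations (20), (21) and (23) give
$$s_p\ge\Big(1-\frac3L-o(1)\Big)\delta e^{-y}\int_0^L\frac{\eta e^{-\xi}\,d\xi}{\sigma^2+\eta Qe^{-\xi}}\ge\frac{R+5\delta}{Q}\,e^{-y},$$
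since the integral is at least $(R/\delta+9)/Q$. For large $W$, the right side exceeds $s_0e^{-y+1/W}$. With the second rule, this proves (22) for $t+1$.

*Step 4: the final error.* Now (20) and (21) give $\max V\le\sigma^2+(3\eta/\delta)\max V$. Since $\Delta\le\varphi(h)$ and $z\le h$, every measured block satisfies
$$k(h)\le\frac{\alpha-\Delta}{z(1-\Delta)}=\frac V{1-\eta}\le\sigma^2(1+C\eta/\delta).$$
By (7), its error is at most $E_o(1+C\eta/\delta)$. ∎

Near $\alpha_{\sf c}$, Proposition 2 does not apply. There we take $\eta$ of order $\delta$, which makes the decoding front continuous.

**Proposition 3.** There is a constant $C$ such that $\alpha\ge\alpha_{\sf c}+CL^{-3}$ implies $X^*\le C/L$.

*Proof.* If $\delta\ge C_1/L$ for a large constant $C_1$, then $K\le\sigma$ and Proposition 2 suffices. So assume $\delta\le C_1/L$. By the slope estimate for $g$, the hypothesis gives $g(\alpha)\ge C_2\delta^2$, with $C_2$ as large as we wish. Put
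$$\eta=\frac{2\delta}{\rho(1-\alpha_{\sf d})},\qquad h_*=(1-C_3\eta)h_o,$$
where $C_3$ is chosen below. By (7), it suffices to show that $h_p\ge h_*$ for all measured $p$ when $W$ is large.

*Step 1: a limiting profile.* We may take $n=\infty$. The recursion is still defined, because each block has finitely many links. Truncating the chain only increases the messages.

Induction on the iterations gives $\varsigma_{qp}\ge\varsigma_{q+1,p+1}$. Hence $h,z,s,\beta$ are nonincreasing along the chain, and $\varepsilon,V$ are nondecreasing. Choose $T$, independently of $W$, so large that the seed alone gives $s_p\ge h_o$ for $p\le W$.

Suppose that for arbitrarily large $W$ there is a first index $p_W$ with $h_{p_W}<h_*$. Then $p_W>W$. Regard the profiles as functions of $\xi=(p-p_W)/W$. They are monotone and bounded uniformly in $W$, so a subsequence converges pointwise on $(-1,\infty)$.

The limits satisfy (19). By (20), $s$ and $V$ are Lipschitz and
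$$V(\xi)=\sigma^2+\eta\int_0^\infty e^{-y}\varepsilon(\xi+y)\,dy,\qquad V'=V-\sigma^2-\eta\varepsilon,\qquad s'=\eta\beta-s. \tag{24}$$
Put $a=s\varepsilon=\varphi(h)-\Delta$ and $b=\beta(V-\sigma^2)$. Note that $\beta\varepsilon=\Delta(1-\Delta)/(1-\eta)$.

At $\xi=\infty$, (24) gives $a=b=\eta\beta\varepsilon$. Then (19) gives $\alpha-\varphi(h_\infty)=\sigma^2\beta$, so $k(h_\infty)=\sigma^2(1+O(\eta))$. Since $h_\infty\le h_*$, (7) forces $h_\infty<L^5$ once $C_3$ is large. It follows that $\varphi(h_\infty)=\alpha-O(\sigma^2L^5)>\rho$. Thus $h\ge h_\rho$ on the whole profile.

*Step 2: the profile has no jump.* Monotonicity and (24) give $V\ge\eta\varepsilon$, and therefore $\alpha-\Delta\ge\eta\Delta(1-\Delta)$. Our choice of $\eta$ then forces $\Delta<\rho$. The same holds for one-sided limits.

Suppose $z$ has one-sided limits $z_1<z_2$ at some point. They share the values of $s$ and $V$. Since $(\alpha-\Delta)/(1-\Delta)=zV/(1-\eta)$, we get $\Delta_2<\Delta_1<\rho$. Then
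$$\omega_0(z+s)=s-z(\rho/\Delta-1)$$
is smaller at $z_2$ than at $z_1$, contrary to (4). So the profile is continuous and $h(0)=h_*$.

*Step 3: a conserved quantity.* Let
$$H=I(z+s)-\alpha\log z-(1-\alpha)\log\Big(1-\frac{zV}{1-\eta}\Big)-\frac{s(V-\sigma^2)}\eta .$$
By (19) and (24), $\partial_zH=0$, $\partial_sH=-V'/\eta$ and $\partial_VH=s'/\eta$ on the profile. As $z$ is continuous and monotone, the chain rule shows that $H$ is constant. Using (19) again,
$$H=\bar U(h)+\alpha\log\frac\varphi\Delta+(1-\alpha)\log\frac{1-\Delta}{1-\varphi}-\frac{(1-\eta)\,ab}{\eta\Delta(1-\Delta)}, \tag{25}$$
where
$$\bar U(h)=I(h)-\alpha\log h+(1-\alpha)\log\frac{1-\varphi(h)}{1-\alpha}.$$

At $\xi=\infty$ we have $a=b=\eta\rho(1-\rho)+O(\eta^2)$ and $\bar U(h_\infty)=U(h_\infty)+O(\sigma^2L^5)$. Therefore
$$H=U(h_\infty)+\eta\rho(1-\rho)+O(\eta^2).$$

At $\xi=0$ we have $k(h_*)=\sigma^2(1+O(\eta))$ and $\sigma^2/\varepsilon=O(\eta)$. Hence
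$$b=a+\frac1\varepsilon\Big[k(h_*)\varphi(1-\varphi)-\frac{\sigma^2\Delta(1-\Delta)}{1-\eta}\Big]=a+O\big(\eta(a+\eta)\big).$$
The two logarithmic terms in (25) sum to at most $Ca/\Delta$. So $H\le\bar U(h_*)$ if $a/\eta$ exceeds a large constant. Otherwise,
$$H-\bar U(h_*)=2a-\frac{a^2}{\eta\rho(1-\rho)}+O(\eta^2)\le\eta\rho(1-\rho)+O(\eta^2).$$
Finally, $\bar U(h_*)=U(h_o)+O(\eta^2)$, because $\bar U(h_o)=U(h_o)$ and $h\bar U'=O(\delta)$ near $h_o$.

Comparing the two values of $H$ gives $g(\alpha)\le U(h_\infty)-U(h_o)\le C\delta^2$, with $C$ independent of $C_2$. This is a contradiction for large $C_2$. ∎

### D. The optimal exponent

**Proposition 4.** Let $\vartheta=(\alpha-\alpha_{\sf c})/(\alpha-\rho)$. Then
$$X^*\ge L^{-C}\sigma^{2\vartheta}\quad\text{for }\alpha_{\sf c}\le\alpha\le\bar\alpha,$$
$$X^*\le L^{C}\sigma^{2\vartheta}\quad\text{for }\alpha_{\sf c}+CL^{-3}\le\alpha\le\bar\alpha.$$
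For each fixed $\alpha\in(\rho,\alpha_{\sf d})$, $X^*=\Theta(\sigma^2)$ as $\sigma\to0$.

*Proof.* By (3), $B$ is Lipschitz with constant $O(\log L)$ on our range of rates. Together with (8) at $\alpha_{\sf c}$, this gives
$$B(\alpha)=(\alpha_{\sf c}-\rho)L+O(\delta\log L)\qquad(\alpha\ge\alpha_{\sf c}).$$
Hence $K=\sigma^{2\vartheta}L^{O(1)}$, and Proposition 1 gives the lower bound. For the upper bound, use Proposition 2 when its hypothesis holds and Proposition 3 otherwise. For fixed $\alpha$, $K$ is a constant multiple of $\sigma^2$, so Propositions 1 and 2 give the last claim. ∎

## IV. Discussions

*Origin of the exponent.* A design whose MSE is close to $E_o$ must be almost block diagonal. Each diagonal block then faces the barrier $B$ of the uncoupled system, and only the weak links can carry it across. A decoded block leaves $\delta$ spare measurements per signal entry. Links of power $\eta$ can pass about $\delta\log(\eta/\sigma^2)$ nats through them. Crossing the barrier thus requires $\eta\gtrsim\sigma^2e^{B/\delta}$, and (13) charges this power to the MSE.

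*Why wide uniform coupling is unsuitable.* Take a cyclic design with $W$ equal links per block and unit row power. At a homogeneous fixed point, (5) and (6) give
$$E=\sigma^2\,\frac{\varphi\,(1-\varphi/W)}{\alpha-\varphi}.$$
The Gaussian value is $\sigma^2\varphi/(\alpha-\varphi)$. At low noise, such a design keeps only a fraction $1/W$ of the orthogonal reduction in MSE. Our chain is also wide, but it leaves a fraction $1-\eta$ of the power in one block. This gives an answer, at low noise, to the design question raised in [8].

*Comparison with the Gaussian threshold.* For Gaussian matrices, $U$ is replaced by $I(h)-\alpha\log h+\sigma^2h$. The minimum over $h\le L^5$ changes by $O(\sigma^2L^5)$. Near the low-error minima, the two functions equal, up to a common constant and $O(\delta^2)$,
$$-\delta\log h+(1-\alpha)\sigma^2h\qquad\text{and}\qquad-\delta\log h+\sigma^2h .$$
Thus $g$ decreases by $\delta\log\frac1{1-\alpha}+O(\delta^2)$, and the Gaussian Bayes threshold is $\alpha_{\sf c}+\Theta(L^{-2})$. The design in Proposition 3 therefore keeps a fraction $1-O(1/L)$ of the orthogonal advantage, in threshold and in MSE at once.

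*Limitations.* The results are asymptotic in $\sigma$, so they do not conflict with the approximate saturation seen numerically in [8]. We have not optimized the powers of $L$, the seed size, or the number of blocks. We have no matching upper bound within $O(L^{-3})$ of $\alpha_{\sf c}$. The converse concerns recursion (2), and it does not cover matrices with dependent blocks.

## V. Conclusion

For complex Bernoulli–Gaussian signals at low noise and rates in $[\alpha_{\sf c},\bar\alpha]$, no choice of block sizes and coupling strengths brings the state evolution of [8] arbitrarily close to the row-orthogonal error $E_o$. Outside a window of width $O(L^{-3})$ above $\alpha_{\sf c}$, the least relative loss is $\sigma^{2(\alpha-\alpha_{\sf c})/(\alpha-\rho)}$ up to logarithmic factors. An almost block-diagonal matrix with weak, one-sided, exponentially decaying coupling attains it.
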